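\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{mytheo}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{mydef}{Definition}[section]
\newtheorem{myrem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\QQ}{\mathsf{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\allowdisplaybreaks

\begin{document}

\title[Restricted isometries in Banach spaces]{Uniform Hanson--Wright Type Inequalities and the Restricted Isometry Property in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the Banach spaces to which the inequality of Krahmer, Mendelson and Rauhut extends. For random vectors with $\varphi$-sub-Gaussian entries, its lower bound holds in $l_2(X)$ if and only if $X$ has the dyadic UMD$^+$ property, and its two-sided form holds, up to constant factors, if and only if $X$ is a UMD space. As applications, we obtain the restricted isometry property of block diagonal matrices in every UMD norm, and of partial random circulant matrices in $l_p$, $2<p<\infty$, with the same optimal number of rows as for Gaussian matrices.
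\end{abstract}

\maketitle

\section{Introduction}

In compressed sensing one wants to recover a structured signal $x$ from a short vector of measurements $\Phi x$. Stable recovery is guaranteed by the restricted isometry property (RIP), which asks that the size of $\Phi x$ be comparable to that of $x$ on all sparse vectors. The lower estimate is the essential one, since it keeps different signals apart. The appropriate norm on the measurements depends on the noise: $l_2$ suits noise of bounded energy, $l_p$ with $p<2$ suits outliers, and $l_p$ with $p>2$ suits quantization \cite{JHF}.

Block diagonal, partial circulant and time-frequency matrices depend linearly on a random vector $\xi$, so that $\Phi x=A_x\xi$ for a deterministic operator $A_x$. Their Euclidean RIP follows from the uniform Hanson--Wright type inequality of Krahmer, Mendelson and Rauhut \cite{KMR}. It controls $\|A\xi\|_2$ over a family $\cA$ by the chaining complexity of $\cA$ in the \emph{operator} norm. Eftekhari et al.\ \cite{EYRW} and Koep et al.\ \cite{KBM} applied it to block diagonal matrices. Dai et al.\ \cite{DSUW} and Chen, Dai and Ding \cite{CDD} extended it to $\alpha$-subexponential and $\varphi$-sub-Gaussian entries.

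All these proofs use that $\|A\xi\|_2^2$ is a quadratic form. For other norms, general theorems have been available only for unstructured matrices; see Schechtman \cite{Sch} and Mendelson and Tomczak-Jaegermann \cite{MT}. Structured matrices have been treated one ensemble at a time, as in \cite{DDW,DJR,MRW}.

In this paper we find the norms for which the general principle is true. Let $\cA$ be a family of operators from $\R^n$ to a Banach space $X$, let $g$ be a standard Gaussian vector, and let $\Gamma$ be the chaining functional of the Euclidean theory. We prove that with high probability
\begin{equation}\label{intro}
c\,\E\|Ag\|-C\,\Gamma(\cA)\le\|A\xi\|\le C\,\E\|Ag\|+C\,\Gamma(\cA)\qquad\text{for all }A\in\cA,
\end{equation}
provided that martingale differences in $X$ are unconditional (UMD). This covers $L_p$, mixed norm spaces and Schatten classes with exponents in $(1,\infty)$. There is no logarithmic loss, and the coordinates of $\xi$ need not be independent.

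Our principal result is the lower bound in \eqref{intro}, which needs only the one-sided property known as dyadic UMD$^+$. Both hypotheses are exact. The lower bound in $l_2(X)$ implies dyadic UMD$^+$, and the two bounds together imply UMD. Thus the inequality behind the RIP of structured matrices is equivalent to a martingale inequality.

\subsection{Organization of the paper}
Section 2 collects notation and tools from chaining and martingale theory. In Section 3 we prove the lower bound, the two-sided bound and their converses, and then treat block diagonal and circulant matrices.

\section{Preliminaries}

\subsection{Notations}
Banach spaces are real, and $B_X$ is the unit ball of $X$. We write $|\cdot|$ for the Euclidean norm and $\alpha^*$ for the conjugate exponent of $\alpha\in[1,2]$. A matrix has singular values $\varsigma_1\ge\varsigma_2\ge\cdots$, Frobenius norm $\|\cdot\|_F$ and trace norm $\|\cdot\|_{S_1}$. The letters $\eps,\eps'$ denote independent vectors of independent uniform signs. Constants $c,C>0$ may change from line to line and depend only on the parameters named in the statement being proved.

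For $A:\R^n\to X$ and $p\ge1$ put
\[
\|A\|=\|A\|_{l_2\to X},\qquad \|A\|_{(p)}=\sqrt p\,\|A\|+p^{1/\alpha}\|A\|_{l_\alpha\to X},\qquad \ell(A)=(\E\|Ag\|^2)^{1/2}.
\]
Recall that $\ell(AV)\le\ell(A)$ for a Euclidean contraction $V$, and that $\|A\eps\|_{L_2}\le\sqrt{\pi/2}\,\ell(A)$. For $D:\R^n\to X^*$,
\begin{equation}\label{ideal}
\|A^*D\|_F\le\|A\|\,\ell(D),\qquad \|A^*D\|_{S_1}\le\ell(A)\,\ell(D).
\end{equation}
Indeed, $\|A^*D\|_F^2=\E|A^*Dg|^2$, and $\tr(A^*DO)=\E\langle Ag,DOg\rangle$ for orthogonal $O$.

\subsection{$\varphi$-sub-Gaussian variables}
Given an Orlicz $N$-function $\varphi$, a centered variable $\zeta$ is $\varphi$-sub-Gaussian with norm at most $\tau$ if $\E e^{\lambda\zeta}\le e^{\varphi(\tau\lambda)}$ for all real $\lambda$. It is $\alpha$-subexponential if $\|\zeta\|_{\Psi_\alpha}=\inf\{a>0:\E e^{|\zeta/a|^\alpha}\le2\}$ is finite. Taking $\lambda=\pm1/\tau$ shows that a $\varphi$-sub-Gaussian variable satisfies $\|\zeta\|_{\Psi_1}\le C(\varphi)\tau$. We shall need only two properties of our random vectors.

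\begin{mydef}
Let $1\le\alpha\le2$ and $K\ge1$. A random vector $\xi\in\R^n$ is \emph{$(\alpha,K)$-regular} if
\begin{equation}\label{H1}
\|\langle z,\xi\rangle\|_{L_p}\le K\big(\sqrt p\,|z|+p^{1/\alpha}\|z\|_{\alpha^*}\big)\qquad(z\in\R^n,\ p\ge1),
\end{equation}
and if for every $k$ and every linear isometry $U:\R^k\to\R^n$,
\begin{equation}\label{H2}
\sup_{z\in\R^k}\PP\{|U^\top\xi-z|\le\sqrt k/K\}\le2e^{-k/K}.
\end{equation}
\end{mydef}

\begin{mylem}\label{indep}
If the $\xi_i$ are independent and centered, with variance one and $\|\xi_i\|_{\Psi_\alpha}\le\tau$, then $\xi$ is $(\alpha,K)$-regular with $K=K(\alpha,\tau)$. In particular, independent $\varphi$-sub-Gaussian entries with variance one and norm at most $\tau$ form a $(1,K(\varphi,\tau))$-regular vector.
\end{mylem}

\begin{proof}
Inequality \eqref{H1} follows from \cite{GK} by symmetrization and contraction. For \eqref{H2}, let $\xi'$ be an independent copy of $\xi$. Then
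\[
\PP\{|U^\top\xi-z|\le a\}^2\le\PP\{|U^\top(\xi-\xi')|\le2a\}.
\]
The vector $U^\top(\xi-\xi')$ has the law of $\sum_i\eps_iw_iu_i$, where $w_i=|\xi_i-\xi_i'|$ and the $u_i$ are the rows of $U$. Note that $|u_i|\le1$ and $\sum|u_i|^2=k$. By the Paley--Zygmund and Markov inequalities, each $i$ lies in $I=\{i:1\le w_i\le C\}$ with probability at least $c$. Chernoff's bound gives $\sum_{i\in I}|u_i|^2\ge ck/2$ outside an event of probability $e^{-ck/8}$.

Fix such $w$ and the signs outside $I$. Then $|\sum\eps_iw_iu_i|$ is a convex $C$-Lipschitz function of the remaining signs, with second moment at least $ck/2$. By Talagrand's concentration inequality it exceeds $c'\sqrt k$ with probability at least $1-C'e^{-c'k}$. Taking $K$ large gives \eqref{H2}.
\end{proof}

\subsection{The Generic Chaining}
An increasing sequence $(\mathcal T_j)_{j\ge0}$ of partitions of a metric space $(T,d)$ is admissible if $|\mathcal T_0|=1$ and $|\mathcal T_j|\le2^{2^j}$. With $\mathcal T_j(z)$ the cell containing $z$, let
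\[
\gamma_\alpha(T,d)=\inf_{(\mathcal T_j)}\ \sup_{z\in T}\sum_{j\ge0}2^{j/\alpha}\diam\mathcal T_j(z).
\]
This functional is monotone in $T$. For a family $\cA$ of operators $\R^n\to X$ and $t\ge1$, set
\[
\Gamma_t(\cA)=\gamma_2(\cA,\|\cdot\|_{l_2\to X})+\gamma_\alpha(\cA,\|\cdot\|_{l_\alpha\to X})+\sup_{A\in\cA}\|A\|_{(t)}.
\]
Note that $\Gamma_{at}\le a\Gamma_t$ for $a\ge1$.

Let $T$ carry two metrics $d,d'$, and let $p_r=tM^r$ with $t,M\ge2$. Intersect the partitions of two nearly optimal admissible sequences at the largest index $j$ with $2^{j+1}\le p_r$. This gives increasing partitions $\cP_r$ with $|\cP_r|\le2^{p_r}$ and
\begin{equation}\label{part}
\sup_{z\in T}\sum_{r\ge0}\big(\sqrt{p_r}\diam_d\cP_r(z)+p_r^{1/\alpha}\diam_{d'}\cP_r(z)\big)\le8\big(\gamma_2(T,d)+\gamma_\alpha(T,d')\big).
\end{equation}

We use three theorems of Talagrand.

\begin{mylem}\label{tal}
Let $1\le\alpha\le2$.

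{\rm(i)} \cite{T94} If $\eta$ has independent coordinates with density proportional to $e^{-|x|^\alpha}$ and $T\subset\R^n$, then
\[
\gamma_2(T,|\cdot|)+\gamma_\alpha(T,\|\cdot\|_{\alpha^*})\le C(\alpha)\,\E\sup_{z\in T}\langle z,\eta\rangle.
\]

{\rm(ii)} \cite[Theorem 1.3.2]{T05} Let $F_0\ge F_1\ge\cdots\ge0$ be increasing set functions on a metric space $(T,d)$. Suppose that
\[
F_j\Big(\bigcup_lS_l\Big)\ge2^{(j+1)/\alpha}a+\min_lF_{j+1}(S_l)
\]
whenever $2^{2^{j+4}}$ points $z_l$ are at mutual distances at least $a>0$, and each $S_l$ is a nonempty subset of the ball of radius $a/256$ about $z_l$. Then $\gamma_\alpha(T,d)\le C(F_0(T)+\diam T)$.

{\rm(iii)} \cite[Theorem 4.15]{LT} If $T\subset\R^k$ and $\E\sup_{z\in T}|\langle z,\eps\rangle|\le b$, then for each $a>0$ the set $T$ is covered by at most $\exp(Cb^2/a^2)$ translates of $CbB_{l_1^k}+aB_{l_2^k}$.
\end{mylem}

\begin{mylem}\label{couple}
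For $K\ge1$ there are $c>0$ and $k_*$ with the following property. Let $k\ge k_*$, and let $Z\in\R^k$ be an integrable random vector with
\[
\sup_z\PP\{|Z-z|\le\sqrt k/K\}\le2e^{-k/(2K)}.
\]
Then $Z$ can be coupled with a uniform $q\in\{-1,1\}^k$ so that $\E\langle Z,q\rangle\ge ck$.
\end{mylem}

\begin{proof}
Suppose that $\E\sup_{z\in T}\langle z,\eps\rangle\le\delta k$. Apply Lemma \ref{tal}(iii), with $a=\sqrt k/(2K)$, to a translate of $T$ containing $0$. By Maurey's empirical method, $C\delta kB_{l_1^k}$ is covered by $\binom{2k+h}{h}$ Euclidean balls of radius $a$, where $h=\lceil C'K^2\delta^2k\rceil$. So for small $\delta=\delta(K)$ and large $k$, the set $T$ is covered by at most $e^{k/(4K)}$ balls of radius $\sqrt k/K$, and $\PP\{Z\in T\}<1/2$.

By Kantorovich duality, the maximum of $\E\langle Z,q\rangle$ over all couplings is the infimum of $\E\psi(Z)$ over the functions $\psi(z)=\max_q(\langle z,q\rangle-\chi(q))$ with $\E\chi(\eps)=0$. Such a function is nonnegative. Hence $T=\{\psi\le2\E\psi(Z)\}$ satisfies $\PP\{Z\in T\}\ge1/2$, and
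\[
\delta k\le\E\sup_{z\in T}\langle z,\eps\rangle\le\E\chi(\eps)+2\E\psi(Z)=2\E\psi(Z).\qedhere
\]
\end{proof}

\subsection{Martingales in Banach spaces}
Let $\beta(X)$ be the least constant such that $\|\sum\pm f_k\|_{L_2}\le\beta(X)\|\sum f_k\|_{L_2}$ for all finite $X$-valued martingale difference sequences and all choices of signs. The space is \emph{UMD} if $\beta(X)<\infty$. A \emph{dyadic martingale} is a sum $\sum\eps_kd_k$ with $d_k=d_k(\eps_1,\dots,\eps_{k-1})\in X$. Let $\beta^+(X)$ be the least constant such that
\begin{equation}\label{plus}
\Big\|\sum\eps_k'd_k\Big\|_{L_2}\le\beta^+(X)\Big\|\sum\eps_kd_k\Big\|_{L_2}
\end{equation}
for all dyadic martingales. Its finiteness is the dyadic form of Garling's property \emph{UMD$^+$} \cite{Gar}. Clearly $\beta^+(X)\le\beta(X)$. Neither constant increases when we pass to a subspace or to $l_2^L(X)$.

The following facts can be found in \cite{HNVW}. Dyadic martingales suffice to compute $\beta(X)$, and $\beta(X^*)=\beta(X)$. Suppose that two martingale difference sequences are tangent, meaning that their $k$-th terms have the same conditional law given the past. Then the $L_2$ norms of their sums differ by a factor of at most $\beta(X)^2$ (Hitczenko, McConnell). Finally, a UMD space has finite cotype, with parameters controlled by $\beta(X)$. The Maurey--Pisier comparison \cite[Proposition 9.14]{LT} therefore gives, for $\eta$ as in Lemma \ref{tal}(i),
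\begin{equation}\label{MP}
\E\|A\eta\|\le C(\alpha,\beta(X))\,\ell(A).
\end{equation}

The next lemma is also known. Its three parts go back to Garling \cite{Gar}, Bourgain \cite{B86}, and Figiel and Tomczak-Jaegermann \cite{FT}. We recall the proof to show that \eqref{plus} suffices.

\begin{mylem}\label{mart}
Let $X$ be finite dimensional with $\beta^+(X)\le\beta$.

{\rm(i)} Dyadic martingales in $X^*$ satisfy $\|\sum\eps_kb_k\|_{L_2}\le2\beta\|\sum\eps'_kb_k\|_{L_2}$.

{\rm(ii)} Let $\cH_u$ be generated by the first $u$ of the fair coins $\omega_1,\dots,\omega_S$, which are independent of $\eps$. For any $X^*$-valued functions $f_u$ of the coins,
\[
\Big\|\sum\eps_u\E[f_u|\cH_u]\Big\|_{L_2}\le2\beta\Big\|\sum\eps_uf_u\Big\|_{L_2}.
\]

{\rm(iii)} For every $A:\R^n\to X$ there is $D:\R^n\to X^*$ with $\tr(A^*D)=\ell(A)$ and $\ell(D)\le2\beta$.
\end{mylem}

\begin{proof}
For $f\in L_2(X)$ write $f-\E f=\sum\eps_kd_k$. Then
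\[
\E\Big\langle f,\sum\eps_kb_k\Big\rangle=\E\Big\langle\sum\eps_k'd_k,\sum\eps_k'b_k\Big\rangle,
\]
and \eqref{plus} gives (i).

Next expand an $X$-valued function $f-\E f$ of the signs and coins as a dyadic martingale in the order $\eps_0,\omega_1,\eps_1,\dots,\omega_S,\eps_S$. Apply \eqref{plus}, and then average over the old signs $\eps_u$ and over the new signs attached to the coins. This shows that $\Pi f=\sum_u\eps_u\E[\eps_uf|\cH_u]$ has norm at most $2\beta$ on $L_2(X)$. Being self-adjoint, $\Pi$ obeys the same bound on $L_2(X^*)$, which gives (ii).

On functions of $\eps$ alone, $\Pi$ is the Rademacher projection. By the central limit theorem, the projection onto the first Gaussian chaos obeys the same bound. Applied to a norming functional of $Ag\in L_2(X)$, it yields $Dg$ with $D$ as in (iii).
\end{proof}

\section{Main Results and Proofs}

\subsection{Uniform lower bounds}
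Let $X$ be Euclidean, and let $\xi$ have independent centered sub-Gaussian entries of variance one. The inequality of \cite{KMR} states that, for $\alpha=2$ and with probability at least $1-e^{-t}$,
\[
\sup_{A\in\cA}\big||A\xi|^2-\ell(A)^2\big|\le C\,\Gamma_t(\cA)\Big(\Gamma_t(\cA)+\sup_{A\in\cA}\ell(A)\Big).
\]
The versions for heavier tails in \cite{DSUW,CDD} add a $\gamma_\alpha$ functional for the norm $\|\cdot\|_{l_2\to l_{\alpha^*}}$. In $\Gamma_t$ that norm is applied to the adjoint, which is the form that makes sense for general $X$.

Sharp estimates for Banach-valued chaoses are now known \cite{BMM,Zhao}. They concern polynomials in $\xi$, whereas $\|A\xi\|^2$ is not a polynomial for general $X$. Chaining with the triangle inequality does not help either. It pays $\ell(A_r-A_{r-1})$ for every link of a chain $(A_r)$, and each such term can be as large as $\ell(A)$. Our first theorem shows that none of these terms is needed.

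\begin{mytheo}\label{lower}
Let $\beta^+(X)\le\beta$, let $\xi\in\R^n$ be $(\alpha,K)$-regular, and let $\cA$ be a family of operators $\R^n\to X$. For $t\ge1$, with probability at least $1-e^{-t}$,
\[
\|A\xi\|\ge c\,\ell(A)-C\,\Gamma_t(\cA)\qquad\text{for all }A\in\cA,
\]
where $c,C>0$ depend only on $\beta$ and $K$.
\end{mytheo}

We regard an operator that violates this bound as random, and reveal it one link of its chain at a time. Meanwhile we build a martingale in $X^*$ that correlates with $A\xi$. The $r$-th increment acts in a subspace whose dimension is much larger than the amount of information revealed so far, so that $\xi$ is still spread out there.

The difficulty is that this subspace must be chosen before $A$ is known. The next lemma makes the choice. Its proof borrows the projections that Cuculescu \cite{Cuc} introduced for the noncommutative maximal inequality.

\begin{mylem}\label{select}
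For $\beta\ge1$ and an integer $M\ge2$ there are $\epsilon,c,C>0$ with the following property. Let $X$ be finite dimensional with $\beta^+(X)\le\beta$. Let $k_r=k_0M^r$, $0\le r\le R$, be positive integers with $k_R\ge n$. Let $(\cH_u)_{u\le S}$ be the filtration of $S$ fair coins, and let $\cF_r=\cH_{u_r}$, where $u_0<\dots<u_R=S$.

Suppose that $A_r:\R^n\to X$ and $\delta_r$ are $\cF_r$-measurable, that $\delta_0\ge\dots\ge\delta_R=0$, and that, with $A=A_R$,
\[
1\le\ell(A)\le2,\qquad\|A_{r'}-A_r\|\le\delta_r\ \ (r'\ge r),\qquad\sqrt{k_0}\,\|A\|+\sum_r\sqrt{k_r}\,\delta_r\le\epsilon.
\]
Then there are $\cF_r$-measurable $\lambda_r\ge0$ and $B_r:\R^{k_r}\to X^*$ such that
\begin{equation}\label{flat}
|A_r^*B_rz|=\lambda_r|z|\qquad(z\in\R^{k_r}).
\end{equation}
Moreover, for $\Lambda=\sum_rk_r\lambda_r$ and independent sign vectors $\eps^{(r)}$, independent of the coins,
\begin{equation}\label{sel}
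\E\Lambda\ge c,\qquad\E\Lambda^2\le C,\qquad\E\Big\|\sum_rB_r\eps^{(r)}\Big\|^2\le C.
\end{equation}
\end{mylem}

\begin{proof}
We shall fix a large $\kappa\ge1$ and then a small $\epsilon\le1$. The constants in the proof depend on neither.

\emph{Step 1: selecting directions.} By Lemma \ref{mart}(iii), polar decomposition and rescaling, there is a random operator $D:\R^n\to X^*$ such that $\ell(D)\le2\beta$ and $H=A^*D$ is positive semidefinite with trace one. Put $H_u=\E[H|\cH_u]$. Since the coins are fair,
\begin{equation}\label{double}
0\preceq H_u\preceq2H_{u-1}.
\end{equation}
Define the adapted nonincreasing threshold
\[
\theta(u)=\kappa\delta_r/\sqrt{k_r}\qquad(u_r\le u<u_{r+1}),
\]
where $u_{R+1}=\infty$. Start from $Q_{u_0-1}=I$. For $u=u_0,\dots,S$, let $P_u$ be the spectral projection of $Q_{u-1}H_uQ_{u-1}$ for the interval $(\theta(u),\infty)$, and let $Q_u=Q_{u-1}-P_u$. The $P_u$ are adapted and mutually orthogonal, and
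\begin{equation}\label{below}
Q_uH_uQ_u\preceq\theta(u)I.
\end{equation}

Choose $\cH_u$-measurable orthonormal eigenbases of the ranges of the $P_u$. List their elements as $e_1,\dots,e_N$, by increasing $u$ and, for equal $u$, by decreasing eigenvalue. Let $\tau_i$ be the stopping time at which $e_i$ is selected, and let $\mu_i$ be its eigenvalue. For $i>N$ put $\tau_i=\infty$, $\mu_i=0$ and $e_i=0$.

For $i\le j\le N$, the vector $e_j$ lies in the range of $Q_{\tau_i-1}$. Hence
\begin{equation}\label{tri}
\langle H_{\tau_i}e_i,e_i\rangle=\mu_i,\qquad\langle H_{\tau_i}e_i,e_j\rangle=0\quad(j>i).
\end{equation}
We have $\mu_i>\theta(\tau_i)$ for $i\le N$. By \eqref{double} and \eqref{below}, we also have $\mu_j\le2\theta(\tau_j-1)$ if $u_0<\tau_j<\infty$. It follows that
\begin{equation}\label{mono}
\mu_j\le2\mu_i\qquad(j\ge i).
\end{equation}

Let $\Sigma=\sum_i\mu_i=\sum_ua_u$, where $a_u=\E[\tr(P_uH)|\cH_u]$. Since $\theta(S)=0$, we have $Q_SHQ_S=0$, and so $\sum_u\tr(P_uH)=1$. In particular $\E[\sum_{v\ge u}a_v|\cH_u]\le1$. Therefore
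\begin{equation}\label{mass}
\E\Sigma=1,\qquad\E\Sigma^2\le2\,\E\sum_ua_u\sum_{v\ge u}a_v\le2.
\end{equation}

Finally put $\tilde D=\sum_u\E[D|\cH_u]P_u$. Changing the signs of the summands multiplies $\tilde D$ on the right by an orthogonal matrix, so it does not change $\ell(\tilde D)$. Apply Lemma \ref{mart}(ii) to $f_u=DP_ug$ and integrate in $g$. This gives
\begin{equation}\label{stein}
\E\,\ell(\tilde D)^2\le4\beta^2\,\E\,\ell\Big(D\sum_u\eps_uP_u\Big)^2\le C.
\end{equation}

\emph{Step 2: enough directions are selected in time.} The blocks $J_r=\{4k_r+1,\dots,8k_r\}$ are disjoint. Put $\nu_r=\mu_{8k_r}$. Call $r$ \emph{ready} if $\tau_{8k_r}\le u_r$. This event belongs to $\cF_r$. We write $\sum'$ for sums over the ready indices.

If $r$ is not ready, then $\nu_r\le2\theta(u_r)$. So the sum of $k_r\nu_r$ over such $r$ is at most $2\kappa\epsilon$. By optional stopping and \eqref{ideal},
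\[
\E\sum_{i\le8k_0}\mu_i=\E\sum_{i\le8k_0}\langle He_i,e_i\rangle\le\sqrt{8k_0}\,\E\|H\|_F\le C\epsilon.
\]
By \eqref{mono}, $\sum_{i>8k_0}\mu_i\le16M\sum_rk_r\nu_r$. Since $\E\Sigma=1$, for $\epsilon$ small in terms of $\beta,M,\kappa$ we obtain
\begin{equation}\label{ready}
\E\sum\nolimits'k_r\nu_r\ge\frac1{32M}.
\end{equation}

\emph{Step 3: comparison with triangular matrices.} For ready $r$, consider the $\cF_r$-measurable matrices
\[
T_r=\big(\langle H_{\tau_i}e_i,e_j\rangle\big)_{j,i\in J_r},\qquad G_r=\big(\langle A_r^*\tilde De_i,e_j\rangle\big)_{j,i\in J_r}.
\]
Fix $r$ and let $\sigma=\tau_{4k_r}$. We work on the event $\{\sigma\le u_r\}\in\cH_\sigma$, which contains the event that $r$ is ready. Define $\rho\le r$ by $u_\rho\le\sigma<u_{\rho+1}$. Then $A_\rho$, $\delta_\rho$ and $\mu_{4k_r}$ are $\cH_\sigma$-measurable, and
\[
\delta_\rho=\sqrt{k_\rho}\,\theta(\sigma)/\kappa\le\sqrt{k_r}\,\mu_{4k_r}/\kappa.
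\]
For $i\in J_r$ with $i\le N$,
\[
A_r^*\tilde De_i-H_{\tau_i}e_i=(A_r-A_\rho)^*\tilde De_i-w_i,\qquad w_i=\E[(A-A_\rho)^*De_i\,|\,\cH_{\tau_i}].
\]
Put $w_i=0$ for $i>N$. By Jensen's inequality, the orthogonality of the $e_i$ and \eqref{ideal},
\[
\E\Big[\sum_{i\in J_r}|w_i|^2\,\Big|\,\cH_\sigma\Big]\le\E\big[\|(A-A_\rho)^*D\|_F^2\,\big|\,\cH_\sigma\big]\le4\beta^2\delta_\rho^2.
\]
Also $\|(A_r-A_\rho)^*\tilde D\|_F\le\delta_\rho\,\ell(\tilde D)$. Applying \eqref{mono} on the disjoint ranges $2k_r<i\le4k_r$ gives $\sum_rk_r\mu_{4k_r}\le\Sigma$. Combining these estimates with \eqref{mass} and \eqref{stein}, we get
\begin{equation}\label{err}
\E\sum\nolimits'\sqrt{k_r}\,\|G_r-T_r\|_F\le\kappa^{-1}\E\big[(\ell(\tilde D)+2\beta)\Sigma\big]\le C/\kappa.
\end{equation}

If $A_r$ is replaced by $A$, the matrices $G_r$ become disjoint diagonal blocks of $A^*\tilde D$. The trace norms of such blocks add up to at most the trace norm of the whole matrix. Thus \eqref{ideal} gives
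\begin{equation}\label{nuc}
\sum\nolimits'\|G_r\|_{S_1}\le\|A^*\tilde D\|_{S_1}+\sum_r2\sqrt{k_r}\,\delta_r\,\ell(\tilde D)\le4\,\ell(\tilde D).
\end{equation}
Together with \eqref{err}, this yields $\E\sum'\|T_r\|_{S_1}\le C$.

\emph{Step 4: extracting equal singular values.} By \eqref{tri} and \eqref{mono}, $T_r$ is triangular, with diagonal entries at least $\nu_r/2$. Apply the arithmetic-geometric mean inequality to its $2k_r$ largest singular values:
\[
(\nu_r/2)^{4k_r}\le\det T_r\le\Big(\frac{\|T_r\|_{S_1}}{2k_r}\Big)^{2k_r}\varsigma_{2k_r}(T_r)^{2k_r}.
\]
Equivalently, $(k_r\nu_r)^2\le2\|T_r\|_{S_1}\,k_r\varsigma_{2k_r}(T_r)$. The Cauchy--Schwarz inequality and \eqref{ready} now give
\[
\E\sum\nolimits'k_r\varsigma_{2k_r}(T_r)\ge c,
\]
with $c$ independent of $\kappa$.

Put $\lambda_r=\varsigma_{k_r}(G_r)$ if $r$ is ready, and $\lambda_r=0$ otherwise. For ready $r$, Weyl's inequality gives
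\[
\lambda_r\ge\varsigma_{2k_r}(T_r)-k_r^{-1/2}\|G_r-T_r\|_F.
\]
By \eqref{err} we can fix $\kappa$ so large that $\E\Lambda\ge c/2$. By \eqref{nuc} we have $\Lambda\le4\ell(\tilde D)$, so $\E\Lambda^2\le C$.

If $\lambda_r>0$, the restriction of $A_r^*\tilde D$ to $\operatorname{span}\{e_i:i\in J_r\}$ has $k_r$ singular values that are at least $\lambda_r$. Hence there is an $\cF_r$-measurable contraction $V_r$ from $\R^{k_r}$ into this span such that $B_r=\tilde DV_r$ satisfies \eqref{flat}. If $\lambda_r=0$, take $V_r=0$. The operator $B_r$ is $\cF_r$-measurable, because $\tilde De_i$ is known at time $\tau_i$. The $V_r$ have orthogonal ranges, so together they form a contraction. The last bound in \eqref{sel} therefore follows from \eqref{stein}.
\end{proof}

\begin{mylem}\label{shell}
In the setting of Theorem \ref{lower}, there are $c_0,\epsilon_0>0$ and an integer $t_0\ge3$, depending only on $\beta$ and $K$, with the following property. Suppose that $\cA$ is finite, that $1\le\ell(A)\le2$ on $\cA$, and that $\Gamma_t(\cA)\le\epsilon_0$ for an integer $t\ge t_0$. Then
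\[
\PP\Big\{\min_{A\in\cA}\|A\xi\|<c_0\Big\}\le e^{-t}.
\]
\end{mylem}

\begin{proof}
We may assume that $X$ is finite dimensional. Put
\[
M=\lceil10K\rceil,\qquad p_r=tM^r,\qquad k_r=p_{r+1}.
\]
Take partitions $\cP_r$ of $\cA$ as in \eqref{part}, and choose $R$ so large that $\cP_R$ consists of singletons and $k_R\ge n$. Fix a representative of each cell. For $A\in\cA$, let $A_r$ be the representative of $\cP_r(A)$, and let $\delta_r$ be the diameter of this cell in the norm $\|\cdot\|$. Then
\begin{equation}\label{links}
\sqrt{k_0}\,\|A\|+\sum_r\sqrt{k_r}\,\delta_r+\sum_{r\ge1}\|A_r-A_{r-1}\|_{(p_r)}\le C\epsilon_0.
\end{equation}

\emph{Step 1: a change of measure.} Suppose that the set $E=\{z:\min_A\|Az\|<c_0\}$ satisfies $\PP\{\xi\in E\}>e^{-t}$. Split it into disjoint Borel sets $E_A$ with $\|Az\|<c_0$ on $E_A$, and put $\pi_0(A)=\PP\{\xi\in E_A\,|\,\xi\in E\}$.

Perturb $\pi_0$ to a probability $\pi\le2\pi_0$ for which the conditional probability of each cell, given its parent, is a dyadic rational. Here the parent of a cell of $\cP_0$ is $\cA$, and null cells are ignored. We can then sample $A\sim\pi$ by choosing its cells successively, each from a fresh block of fair coins of fixed length. Let $\cF_r$ be generated by the blocks $0,\dots,r$.

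Given all the coins, sample $\xi$ from its original law conditioned on $E_A$. Call the resulting probability $\QQ$. For the rest of this proof, expectations refer to $\QQ$. We have $\|A\xi\|<c_0$ almost surely. Given $\cF_r$, the law of $\xi$ has density at most $2e^t/\pi(\cP_r(A))$ with respect to its original law. For small $\epsilon_0$, Lemma \ref{select} applies and provides $\lambda_r$ and $B_r$.

\emph{Step 2: the test signs.} We define $q_r\in\{-1,1\}^{k_r}$ successively, extending the probability space each time. Let $\cG_r$ be generated by $\cF_r$ and $q_0,\dots,q_{r-1}$. Given $\cG_r$, the density of $\xi$ with respect to its original law is at most
\[
F_r=\frac{2e^t}{\pi(\cP_r(A))\ \QQ(q_0,\dots,q_{r-1}\,|\,\cF_r)}.
\]
The last factor in the denominator is the conditional probability of the observed values.

Consider an atom of $\cG_r$ on which $\lambda_r>0$ and $F_r\le e^{5p_r}$. By \eqref{flat}, $U=\lambda_r^{-1}A_r^*B_r$ is an isometry. By \eqref{H2}, the conditional probability that $U^\top\xi$ lies in a given ball of radius $\sqrt{k_r}/K$ is at most
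\[
2e^{5p_r-k_r/K}\le2e^{-k_r/(2K)}.
\]
For $t_0\ge k_*$ we may therefore draw $q_r$, given $U^\top\xi$, from the coupling of Lemma \ref{couple}. On all other atoms, draw $q_r$ uniformly and independently. In either case $q_r$ is uniform given $\cG_r$, and
\begin{equation}\label{gain}
\E[\langle A_r\xi,B_rq_r\rangle\,|\,\cG_r]\ge c\,k_r\lambda_r\mathbf 1_{\{F_r\le e^{5p_r}\}}.
\end{equation}

Since $k_0+\dots+k_{r-1}\le2p_r$, we have
\[
\E F_r\le2e^t\,|\cP_r|\,2^{2p_r}\le e^{4p_r}.
\]
Put $W=\max_rF_r^{1/p_r}$. For $v\ge e$, Markov's inequality gives $\QQ\{W>e^4v\}\le\sum_rv^{-p_r}\le2v^{-t}$. Hence
\begin{equation}\label{W}
\E W^2\le C,\qquad\QQ\{W>e^5\}\le2e^{-t}.
\end{equation}

\emph{Step 3: the test martingale.} Let $y_r=\sum_{j<r}B_jq_j$ and $y=y_{R+1}$. Each $y_r$ is $\cG_r$-measurable, and $(y_r)$ is a martingale.

To bound $y$, list the variables in the order: coin block $0$, $q_0$, coin block $1$, $q_1$, and so on. Each $q_r$ is independent of its predecessors. So the same joint law is obtained by taking independent sign vectors $q_r$, and writing each coin block as a function of its predecessors and of a fresh random seed, with all seeds independent of all signs. Given the seeds, $y$ is a dyadic martingale. Lemma \ref{mart}(i), \eqref{sel} and Doob's inequality give
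\begin{equation}\label{y}
\E\max_{r\le R+1}\|y_r\|^2\le C.
\end{equation}

Summation by parts gives
\[
\langle A\xi,y\rangle=\sum_{r=0}^R\langle A_r\xi,B_rq_r\rangle+\sum_{r=1}^R\langle(A_r-A_{r-1})\xi,y_r\rangle.
\]
By \eqref{gain}, \eqref{sel} and \eqref{W}, the first sum has expectation at least
\[
c\,\E[\Lambda\mathbf 1_{\{W\le e^5\}}]\ge c_1-Ce^{-t/2},
\]
where $c_1=c_1(\beta,K)>0$. In the second sum, $(A_r-A_{r-1})^*y_r$ is $\cG_r$-measurable. The conditional H\"older inequality, the density bound and \eqref{H1} yield
\[
\E\big[|\langle(A_r-A_{r-1})\xi,y_r\rangle|\,\big|\,\cG_r\big]\le KF_r^{1/p_r}\|y_r\|\,\|A_r-A_{r-1}\|_{(p_r)}.
\]
By \eqref{links}, \eqref{W} and \eqref{y}, the second sum has expectation at most $C\epsilon_0$ in absolute value.

For large $t_0$ and small $\epsilon_0$ we conclude that $\E\langle A\xi,y\rangle\ge c_1/2$. On the other hand, $\E\langle A\xi,y\rangle\le c_0\E\|y\|\le Cc_0$. This is a contradiction if $c_0$ is small.
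\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We may assume that $\Gamma=\Gamma_t(\cA)$ is positive and finite. Then $\cA$ is separable, and by approximation we may take it to be finite. For $i\ge0$ put
\[
\cA_i=\{A\in\cA:2^i\Gamma\le\ell(A)<2^{i+1}\Gamma\},\qquad t_i=\lceil t\rceil+t_0+i.
\]
We have $\Gamma_{t_i}(\cA_i)\le C(i+1)\Gamma\le\epsilon_02^i\Gamma$ for all $i\ge i_0(\beta,K)$. Apply Lemma \ref{shell} to $(2^i\Gamma)^{-1}\cA_i$ for these $i$. Outside an event of probability $\sum_ie^{-t_i}\le e^{-t}$, we get $\|A\xi\|\ge c_0\ell(A)/2$ whenever $\ell(A)\ge2^{i_0}\Gamma$. For the remaining operators the assertion is trivial once $C\ge c_02^{i_0}$.
\end{proof}

\subsection{Uniform Hanson--Wright type inequalities in UMD spaces}

\begin{mytheo}\label{two}
Let $\beta(X)\le\beta$, let $\xi\in\R^n$ be $(\alpha,K)$-regular, and let $\cA$ be a family of operators $\R^n\to X$. For $t\ge1$, with probability at least $1-e^{-t}$,
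\[
c\,\ell(A)-C\,\Gamma_t(\cA)\le\|A\xi\|\le C\,\ell(A)+C\,\Gamma_t(\cA)\qquad\text{for all }A\in\cA,
\]
where $c,C>0$ depend only on $\alpha$, $\beta$ and $K$.
\end{mytheo}

By Lemma \ref{indep}, Theorems \ref{lower} and \ref{two} apply with $\alpha=1$ to independent $\varphi$-sub-Gaussian entries of variance one, for every $N$-function $\varphi$.

The upper bound rests on a chain rule for $\gamma_\alpha$. A related rule of Maurer \cite{Mau} involves the Gaussian width of the domain of the maps. Ours involves only the individual images.

\begin{mylem}\label{union}
Let $X$ be finite dimensional with $\beta(X)\le\beta$. Let $\cA$ be finite, let $1\le\alpha\le2$, and let $Z$ be $\R^n$ with an arbitrary norm. For a universal constant $C$,
\[
\gamma_\alpha\Big(\bigcup_{A\in\cA}A^*B_{X^*},\|\cdot\|_Z\Big)\le C\beta^2\max_{A\in\cA}\gamma_\alpha(A^*B_{X^*},\|\cdot\|_Z)+C\gamma_\alpha(\cA,d),
\]
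where $d(A,A')=\|(A-A')^*\|_{X^*\to Z}$.
\end{mylem}

\begin{proof}
Call the union $T$. Distances in $\R^n$ refer to $Z$.

\emph{Step 1: trees.} As in Talagrand's theory, consider finite rooted trees whose leaves $w$ carry points $z_w\in T$. Each internal vertex $v$ has a level $j(v)\ge4$, a scale $a(v)>0$, and $2^{2^{j(v)}}$ children. We require that:
\begin{itemize}
\item the levels are integers that increase strictly along branches;
\item leaves below different children of $v$ are at distance at least $a(v)$;
\item the leaves below any one child of $v$ have diameter at most $a(v)/100$.
\end{itemize}
The value of a tree is the minimum over its branches of $\sum_v2^{j(v)/\alpha}a(v)$. A single leaf has value zero.

Let $F_j(S)$ be the supremum of the values of trees with leaves in $S$ and with all levels at least $j+4$. In the situation of Lemma \ref{tal}(ii), trees in the sets $S_l$ can be joined under a new root of level $j+4$ and scale $127a/128$. This verifies the hypothesis of that lemma. The diameter of $T$ is the largest of the diameters of the symmetric sets $A^*B_{X^*}$. So it suffices to bound the value of an arbitrary tree.

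\emph{Step 2: pruning.} Write $z_w=A_w^*y_w$ with $A_w\in\cA$ and $\|y_w\|\le1$. Let $(\mathcal T_j)$ be admissible partitions of $(\cA,d)$ that are optimal up to a factor $2$. Working upwards from the leaves, keep exactly $2^{2^{j(v)-1}}$ children of each $v$, in such a way that all the remaining $A_w$ below $v$ lie in one cell of $\mathcal T_{j(v)-1}$. This is possible by the pigeonhole principle, since each child already determines such a cell.

\emph{Step 3: decoupling.} Walk down the pruned tree along $v_0,v_1,\dots$, choosing children uniformly. Let $y_v$ and $z_v$ be the conditional means of $y_w$ and $z_w$, given that the walk visits $v$. At each step also choose an independent uniform child $v'_{i+1}$ of $v_i$, and put
\[
y'=\sum_i(y_{v'_{i+1}}-y_{v_i}).
\]
These differences are tangent to the differences $y_{v_{i+1}}-y_{v_i}$, whose sum has norm at most $2$. Hence $\E\|y'\|^2\le4\beta^4$. Fix a branch $(v_i)$ given which this bound still holds. The $v'_{i+1}$ are then independent.

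Let $A$ be the operator at the leaf of this branch. Put $j_i=j(v_i)$, $a_i=a(v_i)$ and $\Delta_i=\diam\mathcal T_{j_i-1}(A)$. Call $i$ good if $\Delta_i\le a_i/100$. The other indices contribute at most $400\gamma_\alpha(\cA,d)$ to $\sum_i2^{j_i/\alpha}a_i$. Fix $v'_{i+1}$ for those indices, again preserving the bound on $\E\|y'\|^2$.

\emph{Step 4: the good indices.} For a child $v$ of $v_i$, the pruning gives $\|A^*y_v-z_v\|_Z\le\Delta_i$. Also $a_i\le a_{i-1}/100$. So for good $i$ and distinct children $v,\tilde v$ of $v_i$,
\[
0.96\,a_i\le\|A^*(y_v-y_{\tilde v})\|_Z\le0.02\,a_{i-1},
\]
the upper bound holding when $i\ge1$. Consequently, two outcomes that first differ at the good index $i$ give values of $A^*y'$ at distance at least $a_i/2$. Since the scales decrease, a set of diameter less than $a_i/2$ contains $A^*y'$ with probability at most $2^{-2^{j_i-1}}$.

Let $(\mathcal S_j)$ be any admissible sequence of partitions of $S=4\beta^2A^*B_{X^*}$. The point $A^*y'$ lies in $S$ with probability at least $3/4$. For good $i$, it lies in a cell of $\mathcal S_{j_i-2}$ of diameter less than $a_i/2$ with probability at most $2^{-2^{j_i-2}}$. These probabilities add up to less than $1/4$. Hence some $z\in S$ satisfies $\diam\mathcal S_{j_i-2}(z)\ge a_i/2$ for all good $i$. It follows that
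\[
\sum_{i\text{ good}}2^{j_i/\alpha}a_i\le8\gamma_\alpha(S,\|\cdot\|_Z)=32\beta^2\gamma_\alpha(A^*B_{X^*},\|\cdot\|_Z).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
As before, we may take $\cA$ finite and $X$ finite dimensional. With $T=\bigcup_AA^*B_{X^*}$ we have $\max_A\|A\xi\|=\sup_{z\in T}\langle z,\xi\rangle$. Lemma \ref{union}, Lemma \ref{tal}(i) and \eqref{MP} give
\[
\gamma_2(T,|\cdot|)+\gamma_\alpha(T,\|\cdot\|_{\alpha^*})\le C\max_A\ell(A)+C\Gamma_1(\cA).
\]
For $t\ge2$, chain from $0$ along the partitions \eqref{part} of $T$ with $p_r=t2^r$. There are at most $2^{p_r}$ links at level $r$. By Markov's inequality, the increment along a link exceeds $e^3$ times its $L_{p_r}$ norm with probability at most $e^{-3p_r}$. Thus \eqref{H1} shows that, with probability at least $1-e^{-t}$,
\[
\max_A\|A\xi\|\le C\max_A\ell(A)+C\Gamma_t(\cA).
\]

Now let $t\ge1$. For each $i\ge0$, apply this estimate to $\{A:\ell(A)\le2^i\Gamma_t(\cA)\}$ with $t+i+2$ in place of $t$. Outside an event of probability $e^{-t}/2$, we get $\|A\xi\|\le C2^i\Gamma_t(\cA)$ on each of these families. Choosing the least possible $i$ for each $A$ gives the upper bound. Theorem \ref{lower}, with $t+1$ in place of $t$, gives the lower bound.
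\end{proof}

\subsection{Necessity of the martingale conditions}
The hypotheses of Theorems \ref{lower} and \ref{two} pass from $X$ to $l_2^L(X)$, the natural target for a matrix with $L$ blocks. For these targets the hypotheses are also necessary.

\begin{mytheo}\label{converse}
Let $X$ be a Banach space and let $\alpha=2$. In the statements below, $\cA$ ranges over all finite families of operators $\R^n\to l_2^L(X)$, for all $n$ and $L$.

{\rm(i)} The space $X$ has the dyadic UMD$^+$ property if and only if there are $c,C>0$ such that, for every $\cA$, with probability at least $3/4$,
\[
\|A\eps\|\ge c\,\ell(A)-C\,\Gamma_1(\cA)\qquad\text{for all }A\in\cA.
\]

{\rm(ii)} The space $X$ is UMD if and only if there are $c_1,c_2,C>0$ such that every $\cA$ admits a deterministic function $h:\cA\to[0,\infty)$ for which, with probability at least $3/4$,
\[
c_1h(A)-C\,\Gamma_1(\cA)\le\|A\eps\|\le c_2h(A)+C\,\Gamma_1(\cA)\qquad\text{for all }A\in\cA.
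\]
Any such constants satisfy $\beta(X)\le c_2/c_1$.
\end{mytheo}

\begin{proof}
The martingale conditions are sufficient by Theorems \ref{lower} and \ref{two} with $t=2$. For necessity, fix a dyadic martingale $\sum_{k\le J}\eps_kd_k$ in $X$, and let $\bar d$ bound the norms of all values of the $d_k$.

Take the $N$-ary tree of depth $J$, with $N\ge2$. Index the coordinates of $\R^n$ by its vertices other than the root, and the $L=N^J$ blocks by its leaves. Let $l|k$ be the ancestor of the leaf $l$ at depth $k$. For $a\in\{-1,1\}^n$ define $A_a:\R^n\to l_2^L(X)$ by
\[
(A_az)_l=L^{-1/2}\sum_{k=1}^Jz_{l|k}\,d_k(a_{l|1},\dots,a_{l|k-1}),
\]
and let $\cA$ consist of all the $A_a$.

The $k$-th summand defines an operator of norm at most $\bar dN^{-k/2}$, and it depends only on the coordinates of $a$ of depth less than $k$. So fixing the coordinates of depth at most $k$ splits $\cA$ into at most $2^{2N^k}$ sets of diameter at most $C\bar dN^{-(k+2)/2}$. For $k=0$ there is one set, and for $k=J-1$ the sets are singletons. Use the $k$-th partition at the indices $j$ with $2N^k\le2^j<2N^{k+1}$, the trivial partition at $j=0$, and singletons from then on. This shows that
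\[
\Gamma_1(\cA)\le CJ\bar dN^{-1/2}\longrightarrow0\qquad(N\to\infty).
\]

Let $\xi\in\{-1,1\}^n$ be uniform, and consider the operator $A_\xi$. Fix signs $\theta_1,\dots,\theta_J$, and obtain $\xi^\theta$ from $\xi$ by multiplying the coordinates of depth $k$ by $\theta_k$. Each of $\|A_\xi\xi^\theta\|^2$ and $\ell(A_\xi)^2$ is an average of $N$ independent uniformly bounded terms, one for each child of the root. Computing their means, we find that, in probability,
\[
\|A_\xi\xi^\theta\|\to\Big\|\sum\theta_k\eps_kd_k\Big\|_{L_2},\qquad
\ell(A_\xi)\to\Big\|\sum g_kd_k\Big\|_{L_2}\ge\sqrt{2/\pi}\,\Big\|\sum\eps_k'd_k\Big\|_{L_2}.
\]
Taking all $\theta_k=1$, we see that the inequality in (i) implies \eqref{plus}.

The inequality in (ii) holds for both $\xi$ and $\xi^\theta$ with probability at least $1/2$. On that event,
\[
\|A_\xi\xi^\theta\|\le(c_2/c_1)\|A_\xi\xi\|+C'\,\Gamma_1(\cA).
\]
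Letting $N\to\infty$ gives $\beta(X)\le c_2/c_1$.
\end{proof}

\begin{myrem}
Only Hilbert spaces have $\beta(X)=1$ (Burkholder; see \cite{HNVW}). So the distortion $1+\delta$ of the Euclidean theory is impossible in $l_2(X)$ for every other $X$, and the constant factors in Theorem \ref{two} cannot be avoided.
\end{myrem}

\begin{myrem}
The lower bound holds in $l_p$ exactly when $1<p<\infty$. To see that it fails for $p=1$, take $X=\R$ in the construction above, and give $\R^L$ the norm $L^{-1/2}\|\cdot\|_1\le|\cdot|$. Let $d_k=\mathbf 1_{\{\tau\ge k\}}$, where $\tau$ is the first time at which $\eps_1+\dots+\eps_k=1$. Then $\Gamma_1(\cA)\to0$, and $\|A_\xi\xi\|$ tends in probability to $\E|\sum_{k\le\tau\wedge J}\eps_k|\le2$. However, $\E_g\|A_\xi g\|$ tends to $\sqrt{2/\pi}\,\E\sqrt{\tau\wedge J}$, which has order $\log J$. The case $p=\infty$ follows by embedding $l_1^L$ into $l_\infty$.
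\end{myrem}

\subsection{The group-RIP for block diagonal matrices}
Let $\mathbf B=\operatorname{diag}(\Phi_1,\dots,\Phi_L)$ have blocks of size $m\times d$. Let $\Psi$ be an orthogonal $dL\times dL$ matrix with row blocks $\Psi_1,\dots,\Psi_L$, so that the $l$-th sensor observes $\Phi_l\Psi_lx$. For a set $\Omega$ of unit vectors, put $|x|_{\Psi,q}=\max_l\|\Psi_lx\|_q$ and
\[
\Theta_t=\gamma_2(\Omega,|\cdot|_{\Psi,2})+\gamma_\alpha(\Omega,|\cdot|_{\Psi,\alpha^*})+t^{1/\alpha}.
\]

The Euclidean results in \cite{EYRW,KBM,CDD} are obtained by estimating these functionals for sparse or group-sparse vectors, and then requiring $m$ to dominate their squares. For example, let $\Omega$ consist of the unit vectors supported on $s$ out of $G$ groups of size at most $\bar g$. Koep et al.\ \cite{KBM} bound the squared $\gamma_2$ term by $s\mu^2(\bar g+\log G)$ times logarithmic factors, where $\mu$ is the group coherence of $\Psi$.

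The same condition suffices in any UMD norm, once $m$ is replaced by the Dvoretzky dimension. For $Y=(\R^m,\|\cdot\|_Y)$ put
\[
\ell_Y=(\E\|g\|_Y^2)^{1/2},\qquad b_Y=\max_{|y|=1}\|y\|_Y,\qquad k(Y)=(\ell_Y/b_Y)^2.
\]

\begin{mytheo}\label{block}
Suppose that the entries of the blocks form an $(\alpha,K)$-regular vector, and that $\beta(Y)\le\beta$. If $t\ge1$ and $k(Y)\ge C\Theta_t^2$, then with probability at least $1-2e^{-t}$,
\[
c\,\ell_Y\le\Big(\sum_{l=1}^L\|\Phi_l\Psi_lx\|_Y^2\Big)^{1/2}\le C\,\ell_Y\qquad\text{for all }x\in\Omega.
\]
The constants depend only on $\alpha,\beta,K$. For $Y=l_p^m$ with $1\le p\le2$, the conclusion holds when $m\ge C\Theta_t^2$, with constants depending only on $\alpha$ and $K$.
\end{mytheo}

\begin{proof}
Write $\mathbf B\Psi x=V(x)\xi$, where $\xi$ lists the entries of the blocks and $V(x)$ maps into $X=l_2^L(Y)$. Then $\ell(V(x))=\ell_Y|x|$. H\"older's inequality in each row gives
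\[
\|V(x)\|_{l_a\to X}\le b_Y|x|_{\Psi,a^*}\qquad(1\le a\le2).
\]
Hence $\Gamma_t(V(\Omega))\le2b_Y\Theta_t$, and Theorem \ref{two} gives the first assertion.

For the second, normalize the $l_p^m$ norms so that they increase with $p$. Apply the first assertion with $p=4/3$ and $p=2$; in both cases $k(Y)\ge cm$. H\"older's inequality gives
\begin{equation}\label{extra}
\sum_l\|y_l\|_{4/3}^2\le\Big(\sum_l\|y_l\|_1^2\Big)^{1/2}\Big(\sum_l\|y_l\|_2^2\Big)^{1/2}.
\end{equation}
This yields the lower bound for $p=1$, and monotonicity in $p$ finishes the proof.
\end{proof}

\subsection{The RIP for partial random circulant matrices}
Fix any set $I\subset\mathbb Z_n$ of $m$ rows, and let $\Phi x$ be the restriction of the cyclic convolution $\xi*x$ to $I$. For $p>2$, a matrix with independent Gaussian entries has the $l_p$-RIP when $m$ has order $(s\log(en/s))^{p/2}$ \cite{JHF}. Since Theorem \ref{two} loses no logarithm, we obtain the same count for $\Phi$.

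\begin{mytheo}
Let $\xi$ be $(2,K)$-regular, let $1\le p<\infty$, and let $1\le s\le n$. Suppose that
\[
m\ge\begin{cases}C\,(s\log(en/s))^{p/2},&p>2,\\ C\,s\log^2(2s)\log^2(2n),&1\le p\le2.\end{cases}
\]
Then, with probability at least $1-2\exp(-c(m/s)^{\min\{1,2/p\}})$,
\[
c\,m^{1/p}|x|\le\|\Phi x\|_p\le C\,m^{1/p}|x|\qquad\text{for all $s$-sparse }x\in\R^n.
\]
The constants depend only on $p$ and $K$. For Gaussian $\xi$ and $p>2$, the order of $m$ is optimal.
\end{mytheo}

\begin{proof}
Let $\Omega$ be the set of $s$-sparse unit vectors, and write $\Phi x=A_x\xi$. Every row of $A_x$ has length $|x|$, so $\ell(A_x)$ has order $m^{1/p}|x|$ in $l_p^m$. Let $\hat x(\omega)=\sum_jx_je^{2\pi ij\omega/n}$, and give $\mathbb Z_n$ the uniform probability.

For $p\le2$, we use $\|A_x\|_{l_2\to l_2}\le\|\hat x\|_{L_\infty}$, which is at most $\sqrt s$ on $\Omega$, and the estimate
\[
\gamma_2(\Omega,\|\hat{\cdot}\|_{L_\infty})\le C\sqrt s\,\log(2s)\log(2n)
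\]
from \cite[Section 4]{KMR}. Apply Theorem \ref{two} in $l_2^m$ and $l_{4/3}^m$ with $t=cm/s$, and then use \eqref{extra} with one block.

Now let $p>2$, and define $q$ by $1/q=1/2-1/p$. The Hausdorff--Young and H\"older inequalities give $\|A_x\|_{l_2\to l_p}\le\|\hat x\|_{L_q}$, which is at most $s^{1/p}$ on $\Omega$. We claim that
\begin{equation}\label{gam}
\gamma_2(\Omega,\|\hat{\cdot}\|_{L_q})\le C\sqrt{s\log(en/s)}.
\end{equation}
Given this, Theorem \ref{two} with $t=c(m/s)^{2/p}$ proves the RIP.

For \eqref{gam} we follow an entropy argument of Bourgain \cite{B89}. We have $\Omega\subset\sqrt s\,B_{l_1^n}$, and $L_{2q}$ has type $2$. So for $1\le j\le s$, Maurey's method splits $\Omega$ into at most $(3en/j)^j$ sets of $L_{2q}$-diameter at most $C\sqrt{s/j}$. These sets have $L_2$-diameter at most $2$. By H\"older's inequality, their $L_q$-diameter is at most $C(s/j)^{\vartheta/2}$, where $\vartheta=(q-2)/(q-1)<1$. The part of Dudley's integral above a constant scale is therefore at most
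\[
C\sum_{j\le s,\ j\text{ dyadic}}(s/j)^{\vartheta/2}\sqrt{j\log(3en/j)}\le C\sqrt{s\log(en/s)}.
\]

On a fixed support of size $s$, a standard Gaussian vector satisfies $\E\|\hat g\|_{L_q}\le C\sqrt s$. The dual Sudakov inequality and a volume estimate then bound the metric entropy of $\Omega$ at scales $a\le C$ by $\log\binom ns+Cs+s\log(C'/a)$. Integrating the square root of this bound completes the proof of \eqref{gam}.

Finally, $\sup_{x\in\Omega}\|\Phi x\|_p\ge\sup_{x\in\Omega}\langle\xi,x\rangle$, as one sees from a single row. For Gaussian $\xi$, the median of the right side has order $\sqrt{s\log(en/s)}$. The upper estimate in the RIP thus forces $m\ge c\,(s\log(en/s))^{p/2}$.
\end{proof}

\end{document}
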